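# Stable rank or participation ratio? The optimal gain of a zeroth-order query budget

Claude

*Autonomous unpublished manuscript*

**Abstract:** A *zeroth-order* (ZO) optimizer sees the gradient of a weight matrix only through a few directional derivatives. Its perturbations are often chosen according to an effective rank of that gradient, but which effective rank matters? We answer this question for gradients with Gaussian factors, for every spectrum and every budget $q$ up to the layer width. Let $p_i$ be the share of gradient energy in direction $i$. Up to an exponentially small term, the best adaptive method improves on isotropic sampling by the factor
$$1+\Lambda(\Theta(q)),\qquad \Lambda(t)=\log\sum_i p_ie^{tp_i},$$
with universal constants and no logarithmic loss. The slope of $\Lambda$ is the inverse participation ratio at zero and the inverse stable rank at infinity. The budget at which the spectrum starts to pay is a third effective rank, which these two do not determine. The law is attained by **RelayZO**, a method with rank-one perturbations whose guarantee extends to every fixed gradient. By contrast, high-rank steps and frozen Kronecker factors of large stable rank forfeit most of the available improvement.

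**Keywords:** Zeroth-order optimization; effective rank; adaptive linear measurements; Kronecker factorization

## 1 Introduction

ZO methods train language models from forward passes alone and so avoid the memory cost of back-propagation [13]. The price is information: $q$ isotropic perturbations of an $m\times n$ weight matrix capture a fraction $q/(mn)$ of the squared gradient norm. Structured methods try to do better by matching their perturbations to the spectrum of the gradient. LoZO [4], for example, uses low-rank perturbations because fine-tuning gradients are close to low rank.

Allaire et al. [1] take this reasoning to pretraining. They measure two effective ranks of the gradient, the stable rank and the participation ratio, and find that the two disagree. They recommend the participation ratio as a design guide and build KronZO from full-rank Kronecker perturbations. Their study raises a question that it does not ask: *which function of the spectrum determines what $q$ queries can achieve?* The relevant budgets are small, since KronZO uses a few dozen perturbations on layers of width 768.

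We show that the answer is the cumulant generating function $\Lambda$ of the spectrum. Specifically, we

- bound the gain of every method, allowing arbitrary adaptive perturbations and exact answers;
- match this bound for every spectrum, up to universal constants, using rank-one perturbations;
- identify the budgets at which each effective rank governs the gain, and show that the participation ratio caps all non-adaptive methods;
- show that freezing a Kronecker factor multiplies both effective ranks by those of the factor.

### Related work

The closest guarantee for ZO estimation of matrix gradients is due to Allen et al. [2]. They recover a nearly rank-$k$ gradient from order $k(m+n)$ non-adaptive queries, obtain the fraction $q/(mn)$ without a rank assumption, and suggest that adaptive sampling may do better. Park et al. [15] show that many oblivious subspace perturbations converge at similar rates. Other recent methods learn subspaces by power iteration [3], or analyze rank-one queries given their alignment with the gradient [5].

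Using earlier answers to amplify later ones is a known idea. It underlies the noisy power method [8] and optimal algorithms for low-rank bandits [10, 12]. Needell et al. [14] run such an iteration inside a Gaussian sketch to test positive semidefiniteness. RelayZO belongs to this family. Its analysis needs no spectral gap and applies at budgets far too small to recover a singular vector.

On the impossibility side, Simchowitz et al. [16] show that information about a planted spike grows at most geometrically under matrix–vector queries. Kacham and Woodruff [11] bound the number of rounds of general linear measurements. Both arguments rely on an additive Gaussian noise matrix, which a general spectrum does not provide. We replace it with a comparison between singular directions (Lemma 4), proved by integration by parts. Integration by parts under a posterior law also appears in [7], for Wishart matrices. To our knowledge, no matching bounds for an arbitrary spectrum were previously known.

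## 2 Preliminaries

This section fixes the notation, the query model and the spectral quantities.

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\|\cdot\|_F$ for its norm and $\|\cdot\|_2$ for the spectral norm. A *profile* is a vector $p_1\ge\dots\ge p_r>0$ with sum one. The profile of a nonzero matrix lists its nonzero squared singular values, divided by their sum. We set $\sigma_i=\sqrt{p_i}$ and $\Sigma=\operatorname{diag}(\sigma_i)$. The letters $c$ and $C$ denote positive universal constants.

### 2.2 ZO methods and their gain

Let $G\in\mathbb R^{m\times n}$ be the gradient of a loss $\mathcal L$ at $\theta$. As the smoothing parameter vanishes, a finite difference along $Z$ returns $\langle G,Z\rangle$.

A *method with budget $q$* chooses perturbations $Z_1,\dots,Z_q$, receives the answers $a_t=\langle G,Z_t\rangle$ and returns a step $D$. Each choice is a measurable function of the earlier answers and an independent random seed. The method is *non-adaptive* if the perturbations depend on the seed only.

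Suppose that $\nabla\mathcal L$ is $L$-Lipschitz in the Frobenius norm, as in [1]. Then
$$\mathcal L(\theta)-\mathcal L(\theta-D/L)\ \ge\ \frac{2\langle G,D\rangle-\|D\|_F^2}{2L},$$
with equality for quadratics with Hessian $LI$. We therefore call $\mathbb E[2\langle G,D\rangle-\|D\|_F^2]$ the *gain* of the method.

To isolate the effect of the spectrum, we draw the directions of $G$ at random.

**Assumption 1.** The gradient is $G=X\Sigma Y^\top=\sum_i\sigma_ix_iy_i^\top$, where $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. The method may know $p$.

The profile of this matrix tends to $p$ as $m,n\to\infty$. Let $\Gamma_p(q)$ be the supremum of the gain over all methods with budget $q$. The entries of $G$ are uncorrelated with unit variance, so projecting $G$ on $q$ fixed orthonormal directions has gain exactly $q$. We call the gain divided by $q$ the *speedup*.

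### 2.3 Effective ranks

For integers $k\ge1$, define
$$\mu_k=\sum_ip_i^{k+1},\qquad R_k=\mu_k^{-1/k}.$$
The $R_k$ are Hill numbers [9]. They decrease from the participation ratio $\operatorname{pr}=R_1$ to the stable rank $\operatorname{srank}=1/p_1$. All of them are encoded in
$$\Lambda(t)=\Lambda_p(t)=\log\sum_ip_ie^{tp_i}=\log\Big(1+\sum_{k\ge1}\frac{t^k\mu_k}{k!}\Big).\tag{1}$$

The function $\Lambda$ is convex and $\Lambda(0)=0$, so $a\Lambda(t)\le\Lambda(at)$ for $a\ge1$ and $t\ge0$. Jensen's inequality and the term $i=1$ give
$$\max\Big\{\frac t{\operatorname{pr}},\ \frac t{\operatorname{srank}}-\log\operatorname{srank}\Big\}\le\Lambda(t)\le\frac t{\operatorname{srank}}.\tag{2}$$

## 3 ZO estimation by rank-one relay (RelayZO)

RelayZO splits its budget into rounds. Within a round, all perturbations have rank one and share a factor $v$. Their other factors are fresh random vectors. The answers combine these fresh vectors into the shared factor of the next round, and rows and columns exchange roles.

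**Algorithm 1** RelayZO

1. **Input:** round sizes $s_0,\dots,s_J\ge1$ with sum $q$.
2. Sample $v\sim\mathcal N(0,I_n)$. Set $\Delta=0$ and $\alpha=0$.
3. **For** $j=0,\dots,J$:
   - If $j$ is even, sample $g_1,\dots,g_{s_j}\sim\mathcal N(0,I_m)$ and set $Z_l=g_lv^\top$.
   - If $j$ is odd, sample $g_1,\dots,g_{s_j}\sim\mathcal N(0,I_n)$ and set $Z_l=vg_l^\top$.
   - Query $h_l=\langle G,Z_l\rangle$ for $l=1,\dots,s_j$.
   - Update $\Delta\leftarrow\Delta+\sum_lh_lZ_l$, $\ \alpha\leftarrow\alpha+\|h\|^2$ and $v\leftarrow\sum_lh_lg_l/\|h\|$.
4. **Return** $D=\alpha\Delta/\|\Delta\|_F^2$.

Since $\alpha=\langle G,\Delta\rangle$, the step is the projection of $G$ on $\Delta$. Each round adds a rank-one term to $\Delta$, so it suffices to store the $J+2$ successive vectors $v$ and one scalar per round.

The *coordinate version* replaces each Gaussian vector, including the initial $v$, by an unused standard basis vector. It is well defined when $q\le\min\{m,n\}$.

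### Round sizes

Let $q\ge3$, and take integers $1\le k\le q/3$ and $0\le\nu<k$. The *schedule* $(k,\nu)$ starts with $\nu$ short rounds of size $s=\lfloor q/(3k)\rfloor$. It spends the remaining $q'=q-\nu s$ queries in two long rounds, of sizes $\lfloor q'/2\rfloor+1$ and $\lceil q'/2\rceil-1$.

The short rounds tilt $v$ toward energetic directions, and the long rounds turn that tilt into gain. For $\nu=0$ we obtain a two-round method with no parameter to tune.

## 4 Optimality results

Our main result determines the optimal gain. All proofs for this section are in the Appendix.

**Theorem 1.** *Under Assumption 1, for every profile $p$ and every $3\le q\le\min\{m,n\}$,*
$$q\Big(1+\tfrac18\Lambda\big(\tfrac q{1800}\big)\Big)\ \le\ \Gamma_p(q)\ \le\ q\big(1+12\Lambda(8q)\big)+2^{-q}.\tag{3}$$
*The lower bound is achieved by the coordinate version of RelayZO, with a schedule that depends only on $p$ and $q$. The upper bound holds for all $q\ge1$.*

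By convexity, the optimal speedup lies between $1+\Lambda(cq)$ and $1+\Lambda(Cq)+2^{-q}$. The dimensions do not appear. The next result treats two restricted classes of methods.

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) If every nonzero step of a method has stable rank at least $\rho\ge1$, its gain is at most*
$$\min\Big\{q\Big(1+\frac{12\Lambda(8q)}\rho\Big)+2^{-q},\ \ q\Big(1+\frac{q+2}{\rho\operatorname{srank}}\Big)\Big\}.$$

*(b) Every non-adaptive method has gain at most $q(1+16q/\operatorname{pr})+2^{-q}$. For $3\le q\le\min\{m,n\}$, the two-round coordinate version of RelayZO has gain at least $q+\lfloor(q-1)^2/4\rfloor/(3\operatorname{pr})$.*

Finally, we remove Assumption 1. Write $\cos^2(G,D)=\langle G,D\rangle^2/(\|G\|_F^2\|D\|_F^2)$, with value zero if $D=0$.

**Theorem 3.** *Fix a profile $p$ and a budget $q\ge5$.*

*(a) For every $G\in\mathbb R^{m\times n}$ with profile $p$, Algorithm 1 with the schedule of Theorem 1 satisfies*
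$$\mathbb E\cos^2(G,D)\ \ge\ \frac{q\big(1+\frac18\Lambda(q/1800)\big)-1}{(\sqrt m+3\sqrt q)^2(\sqrt n+3\sqrt q)^2}.$$

*(b) Let $\delta>0$, and let $m$ and $n$ be large enough in terms of $p$ and $\delta$. For every method with budget $q-1$, there is a rank-$r$ matrix $G$, with profile entrywise within $\delta$ of $p$, such that*
$$\mathbb E\cos^2(G,D)\ \le\ (1+\delta)\,\frac{q\big(1+12\Lambda(8q)\big)+2^{-q}}{mn}.$$

The denominator in (a) is at most $256mn$ when $q\le\min\{m,n\}$. It is $(1+o(1))mn$ when $q=o(\min\{m,n\})$.

## 5 Consequences

We now apply the law to the effective ranks and to the Kronecker structure studied in [1].

### The break-even budget

Define the *ZO rank* of a profile by
$$\operatorname{zr}=\min_{k\ge1}\,kR_k.$$

**Corollary 1.** *Let $3\le q\le\min\{m,n\}$, and let $\mathcal E=\Gamma_p(q)/q-1$ be the optimal excess speedup.*

1. *If $q\le\operatorname{srank}/8$, then $cq/\operatorname{pr}\le\mathcal E\le Cq/\operatorname{pr}+2^{-q}$.*
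2. *If $q\ge C\operatorname{srank}\log\operatorname{srank}$, then $cq/\operatorname{srank}\le\mathcal E\le Cq/\operatorname{srank}$.*
3. *If $q\le c\operatorname{zr}$, then $\mathcal E\le Cq/\operatorname{zr}+2^{-q}$. If $q\ge C\operatorname{zr}$, then $\mathcal E\ge cq/\operatorname{zr}$.*

**Proof.** For $t\le\operatorname{srank}$ we have $e^{tp_i}\le1+2tp_i$, hence $\Lambda(t)\le2t/\operatorname{pr}$. With (2) and (3), this proves the first claim. The second follows from (2), (3) and Theorem 2(a) with $\rho=1$.

The third uses the standard comparison of moments with exponential moments [17]. Since $\mu_k\le(k/\operatorname{zr})^k$ and $k!\ge(k/e)^k$, (1) gives $\Lambda(t)\le2et/\operatorname{zr}$ for $t\le\operatorname{zr}/(2e)$. For the minimizing $k$ we have $\operatorname{zr}^k\mu_k/k!\ge1$, so $\Lambda(\operatorname{zr})\ge\log2$. Convexity then gives $\Lambda(t)\ge(t/\operatorname{zr})\log2$ for $t\ge\operatorname{zr}$. Now apply (3). □

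Doubling the isotropic gain therefore takes a budget of order $\operatorname{zr}$, provided the layer is wide enough. The ZO rank satisfies
$$\operatorname{srank}\Big(1+\log\frac{\operatorname{pr}}{\operatorname{srank}}\Big)\le\operatorname{zr}\le\min\big\{\operatorname{pr},\ e\operatorname{srank}(1+\log\operatorname{srank})\big\}.\tag{4}$$
The left inequality follows from $\mu_k\le p_1^{k-1}\mu_1$ and $kx^{1/k}\ge1+\log x$. For the right one, take $k=1$, or use $\mu_k\ge p_1^{k+1}$ with $k=1+\lfloor\log\operatorname{srank}\rfloor$.

**Table 1:** Orders of magnitude of the three ranks, for large $r$ or $\kappa$.

| Profile | srank | pr | zr |
|---|---|---|---|
| $r$ equal entries | $r$ | $r$ | $r$ |
| $p_i\propto i^{-\gamma}$ for $i\le r$, fixed $0<\gamma<1/2$ | $r^{1-\gamma}$ | $r$ | $r^{1-\gamma}\log r$ |
| One entry $1/\kappa$, then $\lceil\kappa\log\kappa\rceil$ equal entries | $\kappa$ | $\kappa\log\kappa$ | $\kappa\log\kappa$ |
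| $\lceil\kappa/\log\kappa\rceil$ entries $1/\kappa$, then $\kappa^2$ equal entries | $\kappa$ | $\kappa\log\kappa$ | $\kappa\log\log\kappa$ |

The first two rows follow from (4). The third also uses $\mu_k\le\kappa^{-k-1}+(\kappa\log\kappa)^{-k}$, and the fourth uses $\mu_k\ge\kappa^{-k}/\log\kappa$. The last two rows show that the orders of the stable rank and the participation ratio together do not determine the break-even budget.

### Frozen Kronecker factors

Let $m=m_1m_2$ and $n=n_1n_2$. In one iteration of KronZO, all perturbations and the step have the form $A\otimes B$, with the same $B\in\mathbb R^{m_2\times n_2}$.

**Corollary 2.** *Let Assumption 1 hold, and fix $B$ with profile $b$. Among methods whose perturbations and step have the form $A\otimes B$, the optimal gain is exactly $\Gamma_{p\otimes b}(q)$ in dimension $m_1\times n_1$, where $p\otimes b$ has entries $p_ib_l$. Moreover,*
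$$\Lambda_p\big(t/\operatorname{pr}(B)\big)\le\Lambda_{p\otimes b}(t)\le\Lambda_p\big(t/\operatorname{srank}(B)\big).$$

**Proof.** Normalize $B$ and write its singular value decomposition as $B=\sum_l\sqrt{b_l}\,u_lv_l^\top$. Then $\|A\otimes B\|_F=\|A\|_F$ and $\langle G,A\otimes B\rangle=\langle G_B,A\rangle$, where
$$G_B=\sum_{i,l}\sqrt{p_ib_l}\,x_{il}y_{il}^\top,\qquad x_{il}=(I\otimes u_l)^\top x_i,\quad y_{il}=(I\otimes v_l)^\top y_i.$$
The vectors $x_{il}$ and $y_{il}$ are independent and standard Gaussian. Hence $G_B$ satisfies Assumption 1 with profile $p\otimes b$. The two inequalities follow from
$$e^{tp_i\sum_lb_l^2}\le\sum_lb_le^{tp_ib_l}\le e^{tp_ib_1}.\qquad\square$$

A rank-one factor thus preserves the profile, while a full-rank factor flattens it. The $32\times48$ Gaussian factor of [1] has stable rank near 10. For such a factor and $q=33$, Theorem 2(a) limits the speedup to about $1+3.5/\operatorname{srank}$, however the matrices $A$ are chosen.

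### Comparison with state-of-the-art

Consider an $n\times n$ gradient with $p_i\propto i^{-\gamma}$ for $i\le n$, where $0<\gamma<1/2$. Its participation ratio is a constant fraction of the width, as reported for pretraining in [1]. No matrix of rank $o(n)$ approximates it, so the low-rank guarantee of [2] offers no saving.

With $q=n$, isotropic projection captures a fraction $1/n$ of the gradient energy. By Theorem 3(a) and (2), RelayZO captures a fraction of order at least $n^{\gamma-1}$. Under Assumption 1, this speedup of order $n^\gamma$ is optimal, and no non-adaptive method exceeds a constant speedup.

## 6 Conclusion and future work

The value of a ZO query budget is governed by one convex function of the spectrum. The participation ratio and the stable rank give its two extreme slopes, and the ZO rank marks the budget at which the spectrum becomes useful.

### Practical takeaways

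**Compare the budget with the ZO rank.** Far below it, no perturbation design improves appreciably on isotropic sampling.

**A large participation ratio does not rule out a speedup.** It limits non-adaptive methods, but by (4) the adaptive threshold is always within a logarithm of the stable rank.

**A broad spectrum does not by itself call for high-rank perturbations.** In our model, rank one is optimal up to constants for every profile.

### Limitations and future work

The results concern one gradient of one layer, exact directional derivatives and Frobenius smoothness. They do not cover curvature effects or side information such as activations and past gradients. They therefore do not contradict the training results of [1], and we report no experiments.

The constants in (3) are far apart, and the optimal schedule depends on the profile. We do not determine the optimal gain for $q>\min\{m,n\}$, nor do we claim that the non-adaptive bound is tight.

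## 7 Appendix

Sections 7.1 and 7.2 prove the upper bounds on the gain. Section 7.3 analyzes RelayZO, and Section 7.4 treats fixed gradients. Assumption 1 is in force until Section 7.4.

### 7.1 Conditioning on one factor

For $\rho\ge1$, set $\|D\|_{(\rho)}^2=\max\{\|D\|_F^2,\rho\|D\|_2^2\}$ and call $\mathbb E[2\langle G,D\rangle-\|D\|_{(\rho)}^2]$ the *$\rho$-gain*. It equals the gain when all nonzero steps have stable rank at least $\rho$, and in particular when $\rho=1$.

To avoid singular covariance matrices, we work with the noisy answers
$$a_t=\langle G,Z_t\rangle+\eta\zeta_t,\tag{5}$$
where $\eta>0$ and $\zeta\sim\mathcal N(0,I_q)$ is independent of $(X,Y)$.

**Lemma 1.** *Suppose that a bound on the $\rho$-gain holds under (5) for every $\eta>0$ and every deterministic method with bounded steps. Then it holds for every method with exact answers. The same is true within the class of non-adaptive methods.*

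**Proof.** Take a method with exact answers and finite $\rho$-gain. By conditioning on its seed and truncating its step, we may assume that it is deterministic and that $D$ is bounded.

Apply Lusin's theorem to the law of the answers. Each of the maps $Z_t(a_1,\dots,a_{t-1})$ and $D(a_1,\dots,a_q)$ agrees with a continuous map outside a set of probability $\delta$, and the bound on $D$ can be preserved. Constant maps are left unchanged. The resulting continuous method returns the original step with probability at least $1-(q+1)\delta$. Its $\rho$-gain therefore tends to the original one as $\delta\to0$.

Run this continuous method on the answers (5). As $\eta\to0$, its step converges pointwise to its step under exact answers. Dominated convergence concludes the proof. □

For the rest of Sections 7.1 and 7.2, fix $\eta>0$ and a deterministic method with bounded steps. Let $\mathcal F_t=\sigma(a_1,\dots,a_t)$ and define
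$$K_{su}=\langle Z_sY\Sigma,Z_uY\Sigma\rangle+\eta^2\delta_{su}.$$
Let $K=TT^\top$ be the Cholesky factorization, and set
$$\xi=T^{-1}a,\qquad\widetilde Z_t=\sum_{s\le t}(T^{-1})_{ts}Z_s,\qquad W_t=\widetilde Z_tY\Sigma.$$
The matrix $W_t$ is a function of $(Y,a_1,\dots,a_{t-1})$. Its columns are $w_{t,i}=\sigma_i\widetilde Z_ty_i$.

**Lemma 2.** *We have $\|W_t\|_F\le1$, and $\xi_t$ is standard Gaussian given $(Y,\mathcal F_{t-1})$. Given $(Y,\mathcal F_t)$, the matrix $X$ is Gaussian, with column means and covariances*
$$\widehat x_{t,i}=\sum_{s\le t}\xi_sw_{s,i},\qquad\operatorname{Cov}(x_i,x_j)=\delta_{ij}I-\sum_{s\le t}w_{s,i}w_{s,j}^\top.$$
*Moreover, $\sum_i\|\widehat x_{t,i}\|^2\le\sum_{s\le t}\xi_s^2$, and the right side has the $\chi^2_t$ law.*

**Proof.** This is standard Gaussian conditioning. Given $Y$, the answer $a_t$ is the inner product of the standard Gaussian vector $(X,\zeta)$ with $(Z_tY\Sigma,\eta e_t)$. These measurement vectors have Gram matrix $K$. Their Gram–Schmidt vectors $o_t$ have first component $W_t$, and $\xi_t=\langle(X,\zeta),o_t\rangle$.

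Each $o_t$ is determined by $Y$ and the earlier answers. By induction, given $(Y,\mathcal F_t)$, the vector $(X,\zeta)$ equals $\sum_{s\le t}\xi_so_s$ plus a standard Gaussian vector on the orthogonal complement of $o_1,\dots,o_t$. All claims follow. □

In particular, for any matrix $M$ with $m$ rows that is determined by $(Y,\mathcal F_t)$,
$$\mathbb E\big[\|M^\top x_i\|^2\mid Y,\mathcal F_t\big]\le\|M\|_F^2+\|M\|_2^2\,\|\widehat x_{t,i}\|^2.\tag{6}$$

We measure what has been learned about direction $i$ by
$$\omega_{t,i}=\mathbb E\|w_{t,i}\|^2,\qquad\ell_i(t)=\mathbb E\|\widehat x_{t,i}\|^2=\sum_{s\le t}\omega_{s,i}.$$
Lemma 2 gives $\sum_i\omega_{t,i}\le1$, hence $\sum_i\ell_i(q)\le q$. For $j\ne i$, it also gives
$$E_{ij}(t):=\mathbb E[\langle x_i,x_j\rangle\mid Y,\mathcal F_t]=\sum_{s,u\le t}(\xi_s\xi_u-\delta_{su})\langle w_{s,i},w_{u,j}\rangle.\tag{7}$$

**Lemma 3.** *For all $i$ and $t$,*
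$$\mathbb E\sum_{j\ne i}E_{ij}(t)^2\le\sum_{s=0}^{t-1}\big(1+\ell_i(s)\big).$$

**Proof.** Let $X'$ be $X$ without column $i$. Given $(Y,x_i)$, the numbers $a_s-\sigma_ix_i^\top Z_sy_i$ are adaptive linear measurements of $(X',\zeta)$. The proof of Lemma 2 gives
$$\mathbb E[X'\mid Y,x_i,\mathcal F_t]=\sum_{s\le t}\xi'_sW'_s,$$
where $\|W'_s\|_F\le1$ and $\xi'_s$ is standard Gaussian given $(Y,x_i,\mathcal F_{s-1})$. The matrix $W'_s$ is computed from $Y$ and $Z_1,\dots,Z_s$ alone, so it is determined by $(Y,\mathcal F_{s-1})$.

By the tower property, the vector $(E_{ij}(t))_{j\ne i}$ is the conditional expectation of $\sum_{s\le t}\xi'_sW_s'^\top x_i$ given $(Y,\mathcal F_t)$. Jensen's inequality and the orthogonality of martingale increments bound its second moment by $\sum_{s\le t}\mathbb E\|W_s'^\top x_i\|^2$. By (6), term $s$ is at most $1+\ell_i(s-1)$. □

### 7.2 Upper bounds on the gain

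The key step compares the rates at which two directions are learned.

**Lemma 4 (Comparison of directions).** *For $i<j$,*
$$p_j\omega_{t,i}\le p_i\omega_{t,j}+(p_i-p_j)\,\mathbb E\big[\langle w_{t,i},w_{t,j}\rangle E_{ij}(t-1)\big].\tag{8}$$

**Proof.** Given $Y$ and the earlier answers, $a_s$ is Gaussian with standard deviation $T_{ss}$ and standardized value $\xi_s$. Hence the density of $a=(a_1,\dots,a_{t-1})$ given $Y$ is
$$f(Y,a)=\det(2\pi K_{<t})^{-1/2}\exp\big(-\tfrac12a^\top K_{<t}^{-1}a\big),$$
where $K_{<t}$ is the leading block of order $t-1$, formed from the perturbations that $a$ determines. For $t=1$, set $f=1$.

Fix $a$, which fixes $Z_1,\dots,Z_t$, and restrict $K$ and $T$ to their leading blocks of order $t$. Rotate two columns of $Y$:
$$y_i(\varphi)=y_i\cos\varphi+y_j\sin\varphi,\qquad y_j(\varphi)=y_j\cos\varphi-y_i\sin\varphi.$$
A dot denotes the derivative at $\varphi=0$. Define the symmetric matrix
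$$S_{su}=\langle\widetilde Z_sy_i,\widetilde Z_uy_j\rangle+\langle\widetilde Z_sy_j,\widetilde Z_uy_i\rangle.$$

Differentiating the definition of $K$ gives $T^{-1}\dot KT^{-\top}=(p_i-p_j)S$. The left side is the sum of the lower triangular matrix $T^{-1}\dot T$ and its transpose. Since the derivative of $T^{-1}$ is $-(T^{-1}\dot T)T^{-1}$,
$$\dot{\widetilde Z}_t=-(p_i-p_j)\Big(\sum_{s<t}S_{ts}\widetilde Z_s+\tfrac12S_{tt}\widetilde Z_t\Big).$$
For $\Phi=\langle\widetilde Z_ty_i,\widetilde Z_ty_j\rangle$, it follows that
$$\dot\Phi=\|\widetilde Z_ty_j\|^2-\|\widetilde Z_ty_i\|^2-(p_i-p_j)\Big(\sum_{s<t}S_{ts}^2+\tfrac12S_{tt}^2\Big)\le\frac{\|w_{t,j}\|^2}{p_j}-\frac{\|w_{t,i}\|^2}{p_i},\tag{9}$$
because $p_i\ge p_j$. Differentiating $\log f$ and using (7),
$$\frac{\dot f}f=\frac{p_i-p_j}2\sum_{s,u<t}(\xi_s\xi_u-\delta_{su})S_{su}=\frac{p_i-p_j}{\sigma_i\sigma_j}E_{ij}(t-1).\tag{10}$$

The rotation preserves the Gaussian law $\mathbb P_Y$ of $Y$, so $\int\Phi f\,d\mathbb P_Y$ does not depend on $\varphi$. Since $K\succeq\eta^2I$, the integrand and its derivative are bounded by polynomials in $\|Y\|_F$, uniformly in $\varphi$. We may therefore differentiate under the integral:
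$$\int\big(\dot\Phi+\Phi\,\dot f/f\big)f\,d\mathbb P_Y=0.$$
Insert (9), (10) and $\Phi=\langle w_{t,i},w_{t,j}\rangle/(\sigma_i\sigma_j)$. Integrating over $a$ and multiplying by $p_ip_j$ gives (8). □

**Lemma 5 (Growth bound).** *Let $\tau_i=\sum_{j\ge i}p_j$. Then $1+\ell_i(t)\le(1+2p_i/\tau_i)^t$.*

**Proof.** Let $\pi=p_i/\tau_i$ and $F=\sum_{s=0}^{t-2}(1+\ell_i(s))$. Sum (8) over $j>i$ and add $p_i\omega_{t,i}$ to both sides. The Cauchy–Schwarz inequality, $\|W_t\|_F\le1$ and Lemma 3 give
$$\tau_i\omega_{t,i}\le p_i+p_i\,\mathbb E\Big[\|w_{t,i}\|\Big(\sum_{j>i}E_{ij}(t-1)^2\Big)^{1/2}\Big]\le p_i+p_i\sqrt{\omega_{t,i}F}.$$
Thus $\omega_{t,i}\le\pi+\frac12\omega_{t,i}+\frac12\pi^2F$, that is, $\omega_{t,i}\le2\pi+\pi^2F$.

The claim holds at $t=0$. If it holds up to $t-1$, summing the geometric series yields
$$\omega_{t,i}\le2\pi+\tfrac\pi2\big((1+2\pi)^{t-1}-1\big)\le2\pi(1+2\pi)^{t-1}.$$
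Adding this to the bound on $1+\ell_i(t-1)$ completes the induction. □

**Lemma 6.** *Let $U=\sum_ip_i\ell_i(q)$. Then $U\le\frac34\Lambda(8q)$. If the method is non-adaptive, then $U\le q/\operatorname{pr}$.*

**Proof.** Write $\lambda=\Lambda(8q)$. The indices with $p_i\le\lambda/(4q)$ contribute at most $\lambda/4$, because $\sum_i\ell_i(q)\le q$.

By (2), every other index has $p_i>2/\operatorname{pr}$. Since $1/\operatorname{pr}\ge p_i(1-\tau_i)$, such an index has $\tau_i\ge1/2$. Lemma 5 then gives
$$\ell_i(q)\le e^{4qp_i}-1=\frac{e^{8qp_i}-1}{e^{4qp_i}+1}\le\frac{e^{8qp_i}-1}{e^\lambda+1}.$$
Together these indices contribute at most $(e^\lambda-1)/(e^\lambda+1)\le\lambda/2$.

For a non-adaptive method, $W_t$ depends on $Y$ alone, and $\mathbb E[E_{ij}(t-1)\mid Y]=0$. The last term of (8) vanishes, so $\omega_{t,i}/p_i$ is nondecreasing in $i$. Chebyshev's sum inequality with weights $p_i$ gives
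$$\sum_ip_i\omega_{t,i}\le\Big(\sum_ip_i^2\Big)\Big(\sum_i\omega_{t,i}\Big)\le\frac1{\operatorname{pr}}.$$
Sum over $t$. □

**Proof of the upper bounds in Theorems 1 and 2.** Let $\mathcal F=\mathcal F_q$ and $\widehat Y=\mathbb E[Y\mid X,\mathcal F]$. Apply Lemma 2 as stated, and again with the factors exchanged. This gives $\chi_q^2$ variables $\Xi$ and $\Xi'$ with $\sum_i\|\widehat x_{q,i}\|^2\le\Xi$ and $\|\widehat Y\|_F^2\le\Xi'$. Set
$$u=\mathbb E\Big[\sum_ip_i\|\widehat x_{q,i}\|^2\,\Big|\,\mathcal F\Big],\qquad V=\mathbb E[\Xi'\mid\mathcal F].$$
Then $\mathbb Eu=U$, $\mathbb EV=q$ and $u\le p_1\mathbb E[\Xi\mid\mathcal F]$.

The step $D$ is $\mathcal F$-measurable. By the Cauchy–Schwarz inequality and (6),
$$\mathbb E[\langle G,D\rangle\mid\mathcal F]=\mathbb E[\langle D^\top X\Sigma,\widehat Y\rangle\mid\mathcal F]\le\sqrt{V\big(\|D\|_F^2+\|D\|_2^2\,u\big)}\le\|D\|_{(\rho)}\sqrt{V(1+u/\rho)}.$$
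Since $2xy-x^2\le y^2$, the $\rho$-gain is at most
$$q+\mathbb E[Vu]/\rho.\tag{11}$$

We bound $\mathbb E[Vu]$ in two ways. First, the Cauchy–Schwarz and Jensen inequalities give $\mathbb E[Vu]\le p_1q(q+2)$. Second, the same inequalities give
$$\mathbb E[Vu]\le16qU+\mathbb E[(V-16q)_+u]\le16qU+\big(\mathbb E(\Xi'-16q)_+^2\;\mathbb E\,\Xi^2\big)^{1/2}.$$
We have $x_+^2\le4e^{3x/8}$, $\ \mathbb Ee^{3\Xi'/8}=2^q$ and $\mathbb E\,\Xi^2=q(q+2)\le4^q$. The last term is therefore at most $(4\cdot8^qe^{-6q})^{1/2}\le2^{-q}$.

Insert these bounds and Lemma 6 into (11). Lemma 1 transfers the results to exact answers. □

### 7.3 RelayZO viewed as a Markov chain

Consider the coordinate version. Its perturbations are orthonormal within a round, and different rounds have disjoint supports. Hence $D=\Delta$ is the projection of $G$ on their span, and the gain is $\sum_t\mathbb Ea_t^2$.

Let $v_j$ be the shared factor in round $j$. Set $z_j=Y^\top v_j$ for even $j$ and $z_j=X^\top v_j$ for odd $j$, so that $z_0\sim\mathcal N(0,I_r)$. Define
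$$\phi_l(z)=\sum_ip_i^{l+1}z_i^2,\qquad N_j=\phi_0(z_j),\qquad Q_j=\phi_1(z_j)/N_j.$$

We need two elementary estimates. For $c_i>0$ and independent standard Gaussian $g_i$, concavity of the logarithm and $\mathbb E\log g_1^2>-2$ give
$$\mathbb E\log\sum_ic_ig_i^2\ge\log\sum_ic_i-2.\tag{12}$$
For a centered Gaussian variable $g$ of any variance,
$$\mathbb E\log(1+g)^2\ge-2.\tag{13}$$
To prove (13), note that the density of $g$ is at most $2/\sqrt{2\pi e}<1/2$ on $\{|x|\ge1/2\}$, and that $\mathbb P(g<0)\le1/2$. Hence $\mathbb P(|1+g|\le\delta)\le\delta$ for all $0<\delta<1$. Integrating this tail bound gives $\mathbb E\log|1+g|\ge-1$.

**Lemma 7.** *The gain equals $\sum_js_j\mathbb EN_j$, with $\mathbb EN_0=1$. For all $j,l\ge0$,*
$$\mathbb EN_{j+1}=1+(s_j-1)\,\mathbb EQ_j,\tag{14}$$
$$\mathbb E\log\phi_l(z_{j+1})\ge\mathbb E\log\phi_{l+1}(z_j)-\mathbb E\log N_j+\log s_j-4.\tag{15}$$

**Proof.** The answers in round $j$ form the vector $h=F\Sigma z_j$, where $F$ consists of $s_j$ unused rows of $X$ or $Y$. These rows are independent of the past, so each answer has conditional variance $N_j$. This gives the formula for the gain.

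Condition on the past and let $d=\Sigma z_j/\sqrt{N_j}$, a unit vector. Then $z_{j+1}=F^\top Fd/\|Fd\|$. Since $Fd$ and $F(I-dd^\top)$ are independent, $z_{j+1}$ has the law of
$$\chi d+(I-dd^\top)g,$$
where $\chi\ge0$, $\chi^2\sim\chi^2_{s_j}$, and $g\sim\mathcal N(0,I_r)$ is independent of $\chi$. Also $\phi_l(d)=\phi_{l+1}(z_j)/N_j$. The conditional mean of $N_{j+1}$ is therefore $s_jQ_j+(1-Q_j)$, which proves (14).

The Cauchy–Schwarz inequality for the quadratic form $\phi_l$ gives $\phi_l(z_{j+1})\ge\phi_l(d)(\chi+g')^2$, where $g'$ is a centered Gaussian variable independent of $\chi$. By (13) and (12),
$$\mathbb E\log(\chi+g')^2\ge\mathbb E\log\chi^2-2\ge\log s_j-4.$$
This proves (15). All logarithms are integrable, because $p_r^{l+1}\chi^2\le\phi_l(z_{j+1})\le\chi^2+\|g\|^2$. □

**Lemma 8.** *For each $1\le k\le q/3$, some schedule $(k,\nu)$ has gain at least $q(1+kM_k/4)$, where $M_k>0$ satisfies*
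$$M_k(1+M_k)^{k-1}\ge\Big(\frac q{328k}\Big)^k\mu_k.\tag{16}$$

**Proof.** Run the chain with constant round size $s=\lfloor q/(3k)\rfloor\ge q/(6k)$. Let $\nu$ maximize $\mathbb EQ_j$ over $0\le j<k$, and put $M_k=s\,\mathbb EQ_\nu$.

Apply (15) with $l=k-1-j$ for $j=0,\dots,k-2$, and apply (12) to $\phi_k(z_0)$. With Jensen's inequality, this gives
$$\log M_k\ge\mathbb E\log(sQ_{k-1})\ge\log\mu_k+k(\log s-4)-\sum_{j=0}^{k-1}\mathbb E\log N_j.$$
Jensen's inequality and (14) also give $\mathbb E\log N_0\le0$ and $\mathbb E\log N_j\le\log(1+M_k)$ for $1\le j<k$. Since $6e^4<328$, (16) follows.

Now use the schedule $(k,\nu)$, under which $z_\nu$ has the same law as above. Every $\mathbb EN_j$ is at least one. By Lemma 7, the gain is at least
$$q+s_{\nu+1}(s_\nu-1)\,\mathbb EQ_\nu=q+\Big\lfloor\frac{(q'-1)^2}4\Big\rfloor\mathbb EQ_\nu.\tag{17}$$
Here $q'-1\ge2q/3\ge2$. Since $\lfloor x^2/4\rfloor\ge2x^2/9$ for integers $x\ge2$, the coefficient of $\mathbb EQ_\nu$ is at least $q^2/11$. Finally, $\mathbb EQ_\nu=M_k/s\ge3kM_k/q$. □

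**Proof of the lower bounds in Theorems 1 and 2.** Let $\beta=\max_{1\le k\le q/3}kM_k$. By Lemma 8, some schedule has gain at least $q(1+\beta/4)$. By (16), for $k\le q/3$,
$$\Big(\frac q{328k}\Big)^k\mu_k\le\beta e^\beta.$$
The same bound holds for $k>q/3$, since the left side is then at most its value at $k=1$.

Take $t=q/1800$. Using $k!\ge(k/e)^k$ and $328e<900$, we obtain $t^k\mu_k/k!\le2^{-k}\beta e^\beta$. By (1),
$$e^{\Lambda(t)}\le1+\beta e^\beta\le e^{2\beta}.$$
Thus $\beta\ge\Lambda(t)/2$, which proves the lower bound in (3). The law of the chain does not involve $m$ or $n$, so the schedule depends only on $p$ and $q$.

For the two-round method, apply (17) with $\nu=0$. The Cauchy–Schwarz inequality gives
$$\mathbb E\big[z_{0,i}^2/N_0\big]\ge\frac1{\mathbb E[z_{0,i}^2N_0]}=\frac1{1+2p_i}\ge\frac13,$$
so $\mathbb EQ_0\ge1/(3\operatorname{pr})$. □

### 7.4 Fixed gradients

**Proof of Theorem 3.** (a) Normalize $\|G\|_F=1$. Stack the Gaussian vectors of Algorithm 1 as rows of $P\in\mathbb R^{q\times m}$ and $P'\in\mathbb R^{q\times n}$, padding with independent Gaussian rows. By the singular value decomposition of $G$, the $q\times q$ matrix $H=PGP'^\top$ satisfies Assumption 1 with profile $p$.

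Algorithm 1 on $G$ receives the same answers as the coordinate version on $H$. If the latter returns $D_0$, then $\Delta=P^\top D_0P'$ and $\langle G,\Delta\rangle=\|D_0\|_F^2$. Hence
$$\cos^2(G,D)\ge\frac{\|D_0\|_F^2}{\|P\|_2^2\,\|P'\|_2^2}.$$

A standard Gaussian $q\times m$ matrix has spectral norm above $\sqrt m+\sqrt q+t$ with probability at most $e^{-t^2/2}$ [6, Theorem II.13]. Taking $t=2\sqrt q$, the denominator is at most $(\sqrt m+3\sqrt q)^2(\sqrt n+3\sqrt q)^2$ outside an event of probability at most $2e^{-2q}$.

We have $\|D_0\|_F\le\|H\|_F$ and $\mathbb E\|H\|_F^4\le9q^4$. The exceptional event therefore contributes at most $3\sqrt2\,q^2e^{-q}<1$ to $\mathbb E\|D_0\|_F^2$. That expectation is the gain on $H$, so Theorem 1 proves (a).

(b) Draw $G$ as in Assumption 1. Append one query along the returned step $D$, and output the projection of $G$ on $D$. This method has budget $q$, so
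$$\mathbb E\big[\|G\|_F^2\cos^2(G,D)\big]\le\Gamma_p(q).$$

As $m,n\to\infty$, both $X^\top X/m$ and $Y^\top Y/n$ tend to $I_r$ in probability. Let $\Omega$ be the event that $G$ has rank $r$, that its profile is within $\delta$ of $p$, and that $\|G\|_F^2\ge mn/\sqrt{1+\delta}$. For large $m$ and $n$, we have $\mathbb P(\Omega)\ge1/\sqrt{1+\delta}$. Therefore
$$\mathbb E[\cos^2(G,D)\mid\Omega]\le(1+\delta)\,\frac{\Gamma_p(q)}{mn}.$$
Some realization of $G$ in $\Omega$ satisfies the same bound, and Theorem 1 concludes the proof. □
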